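# Splitting One Realization of a Nonstationary Time Series into Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for nonstationary time series require several independent realizations, although usually only one is observed. We show that one realization can be turned into several. We consider processes whose conditional density given the past has geometrically fading memory, has light-tailed log-likelihood ratios, and is Hölder smooth of order $a$ in rescaled time. No smoothness in the state is assumed. Let $a>1$ and let $m$ be a power of two. A random permutation, drawn without looking at the data, rearranges one realization of length $n=mN$ into $m$ series. Their joint law is within $C\sqrt{mN^{-\kappa}}$ in total variation of the law of $m$ independent realizations of length $N$, where $\kappa=\min\{(a-1)/(a+1),1/7\}$. The inverse permutation merges realizations with the same accuracy. Over this class, on an infinite state space, no method attains a smaller order of error, and none succeeds when $a\le1$. Hence, as $N\to\infty$, the two experiments are asymptotically equivalent exactly when $a>1$ and $m=o(n^{\min\{(a-1)/(2a),\,1/8\}})$. We apply the result to hold-out inference and to independence and conditional independence testing.

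## 1 Introduction

Independent replicates make inference for stochastic processes much easier. One can select a hypothesis on one replicate and test it on another, permute replicates, or estimate a variance across them. Several conditional independence tests for processes are built on replicates (Lundborg et al. 2022; Christgau et al. 2023; Manten et al. 2025). In economics and the earth sciences, however, there is typically a single record, and its dynamics change over time.

Wieck-Sosa et al. (2025) introduced the dynamic generalized covariance measure (dGCM) test for this situation. The lack of a second realization limits their framework in two places. Transformations that would broaden the power of the test cannot be learned from the data being tested (their Section 2.3). Inference on time-varying dependence meets a post-selection problem, for which they list a decomposition method for nonstationary series, or a second realization, among the possible remedies (their Section D.12).

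This raises the question of whether a single realization is really less useful than several shorter ones. Cutting the record in half does not answer it, because the halves follow different dynamics. Taking alternate observations changes the serial dependence and leaves the two parts dependent. Taking alternate blocks creates false transitions where the blocks are joined.

We show that alternate blocks do work when their endpoints are suitably randomized and then forgotten. We also determine how many realizations any method can produce.

### 1.1 Related Work

Data fission and data thinning (Leiner et al. 2021; Dharamshi et al. 2023) decompose observations by using a known distributional family. Golubev et al. (2010) split a stationary Gaussian series by deleting a gap in the middle. Butucea et al. (2024) prove that certain locally stationary Gaussian series are asymptotically equivalent to a white noise model, in which splitting is easy. Our processes need not be Gaussian, and their dynamics need not be consistently estimable.

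Blocks separated by gaps are nearly independent (Yu 1994), and interleaved blocks have been used for locally stationary series (Heinrichs and Dette 2021). Such pieces suffice for many particular statistics. They are not realizations of the original model, so each statistic requires its own analysis. Shi and Shah (2026) give another direct approach to conditional independence testing from one realization.

Two of our ideas come from sample amplification for iid data (Axelrod et al. 2020, 2024): hiding $o(\sqrt n)$ anomalies at random positions, and proving impossibility with a random distribution that only the verifier knows. Random block lengths are familiar from the stationary bootstrap (Politis and Romano 1994). The new difficulty here is that the hidden cuts also displace every observation in time.

### 1.2 Our Contributions

All results concern the class defined by Assumptions 3.1–3.3.

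- For time smoothness $a>1$ and $m$ a power of two, we split one realization into $m$ approximately independent realizations of the same model, and we merge $m$ realizations into one (Theorem 3.1). Nothing is estimated and no observation is discarded.
- On an infinite state space, we prove a matching lower bound for all methods, including those that inspect the data or receive a longer record (Theorem 3.2). This gives the exact order of the Le Cam distance. The critical smoothness is $1$, in contrast with the value $1/2$ for equivalence with white noise in regression and density estimation (Brown and Zhang 1998).
- Every guarantee for $m$ realizations, under a bounded loss, transfers to one realization up to this error. Section 4 gives hold-out, permutation and conditional independence tests.

**Paper Outline.** Section 2 describes the algorithm. Section 3 states the assumptions and main results, Section 4 applies them, and Section 5 concludes. The supplement contains auxiliary lemmas in Section A and proofs in Section B.

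## 2 Random Dealing

### 2.1 Setting and Notation

Let $\mathcal W$ be a standard Borel space. A *past* is a sequence $x=(x_1,x_2,\ldots)$ in $\mathcal W$, with the most recent value first. A *mechanism* $p$ is a jointly measurable family of positive probability densities $p_u(y\mid x)$, $u\in[0,1]$, with respect to a $\sigma$-finite measure $\mu$. The measure may depend on $p$.

We rescale time as in Dahlhaus (1997); see Truquet (2019) for Markov chains. A *realization of length $n$* is generated by
$$W_t\mid W_{t-1},W_{t-2},\ldots\ \sim\ p_{t/n}(\cdot\mid W_{t-1},W_{t-2},\ldots),\qquad t=1,\ldots,n.$$
The unobserved presample $(W_t)_{t\le0}$ follows the stationary law for $p_0$. Write $P_{p,n}$ for the law of $(W_1,\ldots,W_n)$. A realization of any length therefore covers the whole evolution $u\in[0,1]$.

We write TV, H and KL for total variation distance, Hellinger distance and relative entropy, and $I$ for mutual information. We normalize H so that $\mathrm{TV}\le\mathrm H$ and $\mathrm H^2\le\min(2\,\mathrm{TV},\mathrm{KL})$. For a smoothness level $a>0$, put
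$$a_*=\min(a,4/3),\qquad \kappa=\frac{a_*-1}{a_*+1}.$$

### 2.2 Main Ideas and the Algorithm

**Algorithm 1 (Random dealing).** The input is $W_1,\ldots,W_{2N}$.

1. Set $\ell=\lceil N^{(1+\kappa)/2}\rceil$. Let $k$ be the largest even integer with $(k+3)\ell\le N$. If $k<2$, return the two halves of the input.
2. Draw $U_1,\ldots,U_k$ independently and uniformly from $\{0,\ldots,2\ell-1\}$. Set
$$c_b=(b+1)\ell+U_b\quad(1\le b\le k),\qquad c_{-1}=c_0=0,\qquad c_{k+1}=c_{k+2}=N.$$
3. Set $T_b=c_{b-1}+c_b$. For $b=1,\ldots,k+2$, block $b$ consists of the observations with $T_{b-1}<t\le T_b$.
4. Concatenate the odd blocks into series 1 and the even blocks into series 2. Return both series without the cut positions.

Block $b$ fills positions $(c_{b-2},c_b]$ of its series, so each series has length exactly $N$. To obtain $m=2^s$ series from $mN$ observations, apply the algorithm recursively, with fresh randomness and with $\ell$ computed from the current length. Call the resulting random rearrangement $\Pi$.

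The output differs from true replicates in three ways. Let $\Delta=\ell/N$.

First, a fraction of order $1/\ell$ of its transitions are false. Their positions are hidden, so their cost in relative entropy is quadratic in this fraction. It is of order $N/\ell^2$.

Second, observations move by about $\Delta$ in rescaled time. Known displacements would cost $N\Delta^2=\ell^2/N$, the reciprocal of the first cost, so no block length would work. Our cuts make the displacement at each interior position essentially mean zero. This leaves the Taylor remainder, which costs $N\Delta^{2a_*}$.

Third, displacements within a block are correlated. This random effect costs $N\ell\Delta^4$, and it is the reason that smoothness beyond $4/3$ brings no gain.

The choice of $\ell$ balances these three terms.

## 3 Assumptions and the Main Theoretical Results

### 3.1 Assumptions for Dependence and Nonstationarity

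Fix $a>0$, $\rho\in(0,1)$ and $K\ge2$. Let $\mathcal P=\mathcal P(a,\rho,K)$ consist of the mechanisms for which some measurable $B:\mathcal W\to[1,\infty)$ satisfies the following conditions.

**Assumption 3.1 (Fading memory).** If $x$ and $x'$ share their $h\ge0$ most recent values, then
$$|\log p_u(y\mid x)-\log p_u(y\mid x')|\le\rho^hB(y).$$

**Assumption 3.2 (Smoothness in time).** Let $j=\lceil a\rceil-1$. The derivatives of $u\mapsto\log p_u(y\mid x)$ of orders $1,\ldots,j$ are bounded by $B(y)^2$. The derivative of order $j$ is $(a-j)$-Hölder with constant $B(y)^2$.

**Assumption 3.3 (Tails).** For all $u$ and $x$, $\int e^{B(y)^2/K}p_u(y\mid x)\,d\mu(y)\le K$.

These conditions determine a unique presample law; see Lemma A.1.

For example, consider the vector autoregression
$$W_t=f(t/n,W_{t-1},\ldots,W_{t-q})+\Sigma(t/n)^{1/2}\eta_t$$
with iid standard Gaussian shocks. Suppose that $f$ is bounded and measurable, that $\Sigma$ is uniformly positive definite, and that both have bounded $a$-Hölder norms in time. Then the assumptions hold with $B(y)=C(1+\|y\|)$ and suitable $K$. With Student shocks, the scale may also depend on the lags. Time-smooth categorical autoregressions with probabilities bounded away from zero are covered as well.

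Assumption 3.1 excludes linear Gaussian autoregressions, whose regression functions are unbounded. Our conditions concern densities and differ from the functional dependence conditions of Wieck-Sosa et al. (2025).

### 3.2 Main Theoretical Results

All probabilities below include the randomness of $\Pi$, which is independent of the data.

**Theorem 3.1.** Let $a>1$, let $m\ge2$ be a power of two, and let $n=mN$. There is a constant $C=C(a,\rho,K)$ such that, for every $p\in\mathcal P$, $W\sim P_{p,n}$ and $V\sim P_{p,N}^{\otimes m}$,
$$\mathrm{TV}\big(\mathrm{law}(\Pi W),P_{p,N}^{\otimes m}\big)\le C\sqrt{mN^{-\kappa}},\qquad 
\mathrm{TV}\big(\mathrm{law}(\Pi^{-1}V),P_{p,n}\big)\le C\sqrt{mN^{-\kappa}}.$$

Because $\Pi$ ignores the data, the same bounds hold when only a fixed function of each $W_t$ is observed. Latent components are therefore allowed.

**Theorem 3.2.** Let $a>0$ and let $\mathcal W$ be infinite. There are $c>0$ and $N_0$, depending only on $a$, with the following property. For all $N\ge N_0$, $m\ge1$ and $n'\ge2N$, every Markov kernel $\mathsf K$ from $\mathcal W^{n'}$ to $(\mathcal W^N)^m$ satisfies
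$$\sup_{p\in\mathcal P}\mathrm{TV}\big(P_{p,n'}\mathsf K,\ P_{p,N}^{\otimes m}\big)\ge c\min\big\{1,\sqrt{mN^{-\kappa}}\big\}.$$

The proof uses only first-order Markov chains on large finite sets. The case $m=1$, $a=1$ is notable. Under Lipschitz time variation, a long realization cannot even be converted uniformly into one shorter realization.

The Le Cam distance between two experiments is the smallest worst-case TV error with which each can be converted into the other by a Markov kernel. The two theorems give the following.

**Corollary 3.1.** Let $\mathcal W$ be infinite, let $m\ge2$ be a power of two, and let $n=mN$ with $N\ge N_0$. The Le Cam distance between $(P_{p,n})_{p\in\mathcal P}$ and $(P_{p,N}^{\otimes m})_{p\in\mathcal P}$ is of exact order $\min\{1,\sqrt{mN^{-\kappa}}\}$. As $N\to\infty$, it tends to zero if and only if
$$a>1\qquad\text{and}\qquad m=o\big(n^{\min\{(a-1)/(2a),\ 1/8\}}\big).$$

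## 4 Applications to Testing

Throughout this section the conditions of Theorem 3.1 hold, and $\epsilon=C\sqrt{mN^{-\kappa}}$. Procedures receive the dealt series but not the cuts. Applying the TV bound to the relevant loss gives the next result.

**Corollary 4.1.** For every $p\in\mathcal P$, the following statements hold.

1. For any procedure and any loss in $[0,1]$, the risk on the dealt series is within $\epsilon$ of the risk on $m$ independent realizations of length $N$.
2. Let $(\varphi_j)$ be a measurable family of tests, where $\varphi_j$ has level $\alpha$ for $H_j\subset\mathcal P$ on one realization of length $N$. Choose $\hat\jmath$ from series 1 by any rule and apply $\varphi_{\hat\jmath}$ to series 2. The probability of rejecting a true $H_{\hat\jmath}$ is at most $\alpha+\epsilon$.
3. Let $W_t=(X_t,Y_t)$, and suppose that $p$ is the product of a mechanism for $X$ and one for $Y$. For any statistic, the nominal level-$\alpha$ test that permutes the $Y$-parts of the $m$ series rejects with probability at most $\alpha+\epsilon$.

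In part 2, the index $j$ may specify a transformation, a conditioning set or a time window. The complexity of the family is unrestricted.

Next, let $W_t=(X_t,Y_t,Z_t)$ and consider the dGCM null hypothesis without time-offsets:
$$X_t\perp\!\!\!\perp Y_t\mid Z_t\quad\text{for all }t\le n,\text{ under }P_{p,n}.\tag{1}$$
From the first $m/2$ series, learn functions $\hat\varepsilon_r(x,z)$ and $\hat\xi_r(y,z)$, $r\le N$, bounded by one in absolute value. Each is meant to be a learned transformation minus its estimated regression on $Z$. On the remaining series compute
$$R_i=\frac1{\sqrt N}\sum_{r=1}^N\hat\varepsilon_r(X^{(i)}_r,Z^{(i)}_r)\,\hat\xi_r(Y^{(i)}_r,Z^{(i)}_r),\qquad 
T=\frac{\sum_{i>m/2}R_i}{(\sum_{i>m/2}R_i^2)^{1/2}}.$$
This is a generalized covariance measure (Shah and Peters 2020), normalized across groups in the spirit of Ibragimov and Müller (2010).

Holding the learned functions fixed, let $\sigma^2$ be the variance of $R_i$ under $P_{p,N}$, and define the regression error
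$$\mathcal E_X^2=\frac1N\sum_{r=1}^N\mathbb E_{p,n}\Big[\mathbb E_{p,n}\{\hat\varepsilon_r(X_{mr},Z_{mr})\mid Z_{mr}\}^2\Big].$$
Define $\mathcal E_Y$ in the same way.

**Corollary 4.2.** Let $m\to\infty$ with $m=o(N^\kappa)$, and let (1) hold on $\mathcal P_{0,n}\subset\mathcal P$. Suppose that, uniformly over $\mathcal P_{0,n}$, we have $\sqrt n\,\mathcal E_X\mathcal E_Y\to0$ in probability and $\mathbb P(\sigma\ge\sigma_0)\to1$ for some $\sigma_0>0$. Then $T$ converges in distribution to $\mathcal N(0,1)$ uniformly over $\mathcal P_{0,n}$.

This test allows learned transformations and feedback from $(X,Y)$ to later covariates. It needs no lag-window covariance estimator. A statistic of this additive form could also be analyzed with gapped blocks, whereas Corollary 4.1 applies to arbitrary functions of whole trajectories.

## 5 Conclusion

Within the class studied here, and for $a>1$, one realization carries asymptotically the same information as polynomially many shorter ones. A permutation converts either form of data into the other.

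The best uniform error for two copies is of order $N^{-1/14}$. Particular statistics may converge much faster, and we have not studied finite-sample performance. Two questions remain open. One concerns unbounded autoregressions, where a false transition can be a visible outlier. The other concerns smaller classes with uniform smoothness in the state, to which our lower bound does not apply.

---

# Supplement

Constants $c,C>0$ depend only on $(a,\rho,K)$ and may change between lines. A subscript records any further dependence.

## A Auxiliary Lemmas

For a chain generated by $p\in\mathcal P$ and fixed weights $w_t\ge0$ with $\sum_tw_t\le s$, convexity and Assumption 3.3 give
$$\mathbb E\exp\Big(\sum_tw_tB(W_t)\Big)\le C_s.\tag{2}$$
The first lemma uses the classical coupling of Doeblin and Fortet (1937); see also Bressaud et al. (1999).

**Lemma A.1.** Run the chain for finitely many steps from two pasts $x,x'$, with the same sequence of time parameters, and delete the first $d\ge0$ new values. Let $F_x,F_{x'}$ be the laws of the remaining values, and let $\Lambda=dF_{x'}/dF_x$. For $s\ge1$,
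$$\mathrm{TV}(F_x,F_{x'})\le Ce^{-cd},\qquad \int|\Lambda-1|^s\,dF_x\le C_se^{-cd},\qquad\int\Lambda^{-s}\,dF_x\le C_s.$$

*Proof.* Couple the chains maximally at each step. If their last $h$ values agree, the next values agree with probability at least
$$\int e^{-\rho^hB}p_u\,d\mu\ge e^{-C\rho^h}.$$
Let $\tau$ be the waiting time to the next disagreement, counted from the start or from any disagreement. Conditionally on the past, $\mathbb P(\tau=\infty)\ge c'>0$ and $\mathbb P(\tau=h+1)\le C\rho^h$. Hence $\mathbb E[e^{c\tau};\tau<\infty]\le1-c'/2$ for small $c$. Summing over successive disagreements shows that one occurs after step $d$ with probability at most $Ce^{-cd}$.

Before deletion, the absolute log-likelihood ratio is at most $\sum_h\rho^hB(W_{h+1})$. By (2), the ratio has bounded moments of every positive and negative order. Conditional Jensen's inequality gives the same for $\Lambda$. Finally,
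$$\mathbb E|\Lambda-1|^s\le(\mathbb E|\Lambda-1|)^{1/2}(\mathbb E|\Lambda-1|^{2s-1})^{1/2}.\qquad\square$$

In particular, finite-dimensional laws of the $p_0$-chain converge in TV as its starting time recedes, whatever the initial past. The limit is stationary and, by Assumption 3.1, has conditional density $p_0$. This is the unique presample law.

**Lemma A.2.** If $a>1$ and $|u-u'|\le c$, then for any common past,
$$\int(p_u/p_{u'})^4p_u\,d\mu\le1+C|u-u'|^2,\qquad \mathrm{KL}(p_u\|p_{u'})\le C|u-u'|^2.$$

*Proof.* Put $z=\log(p_u/p_{u'})$. Then $|z|\le|u-u'|B^2$ and $\int e^{-z}p_u\,d\mu=1$. Integrate the inequality $e^{4z}+4e^{-z}-5\le Cz^2e^{4|z|}$ against $p_u$ and use Assumption 3.3. The second claim follows by Jensen's inequality. $\square$

**Lemma A.3.** Let $\psi=2\Phi-1$, where $\Phi$ is the standard normal distribution function. Let $\zeta_1,\ldots,\zeta_q$ be independent with $|\zeta_j|\le2$, and put $d=q^{-1/2}\sum_j\mathbb E\zeta_j$. For some $\sigma\in[1,3]$,
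$$\Big|\mathbb E\psi\Big(q^{-1/2}\sum_j\zeta_j\Big)-\psi(d/\sigma)\Big|\le Cq^{-1/2},$$
where $C$ is absolute.

*Proof.* Replace the summands one at a time by Gaussians with the same means and variances. Since $\psi'''$ is bounded, each replacement costs $O(q^{-3/2})$. For $G\sim\mathcal N(d,v)$, we have $\mathbb E\psi(G)=\psi(d/\sqrt{1+v})$, and here $v\le4$. $\square$

## B Proofs of Main Theoretical Results

### B.1 Proof of Theorem 3.1

We first prove $\mathrm H^2\le CN^{-\kappa}$ for $m=2$, treating splitting and merging together. By enlarging $C$, we may assume that $N$ is large. Recall that $\Delta=\ell/N$.

Let $V$ denote the output and $Q$ its target law. A *site* $v$ is a position in the output, and $u_v$ is its rescaled time.

- In splitting, $v=(i,r)$ and $u_v=r/N$. The *cuts* of series $i$ are the $c_b$ with $1\le b\le k$ and $b\equiv i\pmod 2$.
- In merging, $v=t$ and $u_v=t/(2N)$. The cuts are $T_1,\ldots,T_{k+1}$.

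The value at $v$ was generated at a rescaled time that we denote by $u_v+D_v$. In block $b$ we have $t=r+c_{b-1}$. Thus
$$D_v=\frac{c_{b-1}-r}{2N}\quad\text{(splitting)},\qquad D_v=\frac{t-2c_{b-1}}{2N}\quad\text{(merging)}.$$

The construction has the following properties.

- Blocks have length $O(\ell)$, and $|D_v|\le C\Delta$.
- Each cut is an injective function of one of the $U_b$ when the others are fixed.
- For each position, only boundedly many cuts can take that value.
- $D_v$ depends only on $(U_b)_{b\in S_v}$ for a deterministic set $S_v$ of bounded size. Each $b$ belongs to $O(\ell)$ of these sets.

Write $\mathbb E_U$ for expectation given $U=(U_b)$, and $f_U$ for the density of $V$ given $U$.

**Step 1 (Centered displacements).** We show that
$$|\mathbb ED_v|=1/(4N)\quad\text{for all but }O(\ell)\text{ sites}.\tag{3}$$

In splitting, write $r=(b+1)\ell+x$ with $b\equiv i\pmod 2$ and $0\le x<2\ell$, and suppose $2\le b\le k-1$. The site lies in block $b+2$ if $U_b<x$, and in block $b$ otherwise. This event has probability $x/(2\ell)$ and is independent of $c_{b-1}$ and $c_{b+1}$. Therefore
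$$\mathbb E(t-r)=\mathbb Ec_{b-1}+2\ell\cdot\frac{x}{2\ell}=r-\tfrac12.$$

In merging, let $7\ell\le t\le(2k+3)\ell$, and let $b(t)$ be the block containing $t$. Then
$$c_{b(t)-1}=c_1+\sum_{b=2}^k(\ell+U_b-U_{b-1})\mathbf 1\{T_b<t\}.$$
Since $T_b=(2b+1)\ell+U_{b-1}+U_b$ is symmetric in its two variables, the terms involving $U_b-U_{b-1}$ have mean zero. The values $(2b+1)\ell+x$, for $b\ge2$ and $0\le x<2\ell$, list the integers from $5\ell$ onward. Hence
$$\sum_{b=2}^k\mathbb P(T_b<t)=\frac{t-6\ell+1/2}{2\ell}.$$
As $\mathbb Ec_1=3\ell-\frac12$, we get $\mathbb Ec_{b(t)-1}=t/2-\frac14$. This proves (3).

**Step 2 (Changing one variable).** If $U$ and $U'$ differ in one coordinate, then
$$\mathbb E_U\big[(f_U(V)/f_{U'}(V))^2\big]\le C.\tag{4}$$

To see this, adjoin the input presamples to $V$, which can only increase the left side. Each site has a *predecessor*: the site, or presample, that came immediately before it in the input.

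Changing $c_b$ to $c_b'$ changes at most five predecessors. In splitting, the affected sites are positions $c_b+1$ and $c_b'+1$ of the series containing block $b$, and the first site of block $b+1$. In merging, they are among
$$T_b+1,\quad T_b'+1,\quad T_{b+1}+1,\quad T_{b+1}'+1,\quad T_{b+2}+1.$$

Let $x_v$ and $x_v'$ be the pasts obtained by following predecessors under $U$ and $U'$. They agree until an affected site has been passed, which gives, say, $h_v$ common recent values. Predecessor maps are injective, so each finite value of $h_v$ occurs at most five times. Thus $\sum_v\rho^{h_v}\le C$.

Writing $s_v,s_v'$ for the generating times, the likelihood ratio is
$$\prod_v\frac{p_{s_v}(V_v\mid x_v)}{p_{s_v'}(V_v\mid x_v)}\ \times\ \prod_v\frac{p_{s_v'}(V_v\mid x_v)}{p_{s_v'}(V_v\mid x_v')}.$$
The times differ at $O(\ell)$ sites, each by $O(\Delta)$. Apply Lemma A.2 successively in the input order determined by $U$. This bounds the fourth moment of the first product by $\exp(C\ell\Delta^2)\le C$.

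The second product is at most $\exp(\sum_v\rho^{h_v}B(V_v))$, whose fourth moment is bounded by (2). The Cauchy–Schwarz inequality gives (4).

**Step 3 (The cuts stay hidden).** Call a law for $U$ *$J$-spread* if its coordinates are independent and each is uniform on a subset of $\{0,\ldots,2\ell-1\}$ with at least $J$ elements. Steps 3 and 4 apply to every such law.

Let $\gamma$ be a cut, and let $\Xi\ge0$ satisfy $\mathbb E_U\Xi^4\le C$ for every $U$. We claim that
$$\mathbb E\Big[\mathbb E(\mathbf 1\{\gamma=x\}\Xi\mid V)^2\Big]\le\frac CJ\,\mathbb P(\gamma=x).\tag{5}$$

Choose $b$ so that $\gamma$ is injective in $U_b$. Let $\mathcal H$ be generated by $V$ and the other coordinates of $U$, and put $w=\mathbb P(\gamma=x\mid\mathcal H)$. Conditional Jensen and Cauchy–Schwarz inequalities bound the left side of (5) by $\mathbb E[\mathbf 1\{\gamma=x\}\Xi^2w]$.

Let $U'$ range over the $J'\ge J$ possible choices of coordinate $b$. On $\{\gamma=x\}$, the arithmetic–harmonic mean inequality gives
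$$w=\frac{f_U(V)}{\sum_{U'}f_{U'}(V)}\le\frac1{J'^2}\sum_{U'}\frac{f_U(V)}{f_{U'}(V)}.$$
By (4), $\mathbb E_Uw^2\le C/J^2$. Thus $\mathbb E_U[\Xi^2w]\le C/J$, which proves (5).

**Step 4 (An entropy inequality).** Let $V^0$ consist of the first $\ell$ values of each output series. Define
$$\mathcal K=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(V\mid V^0)\,\|\,Q(\cdot\mid V^0)\big).$$
We prove that every $J$-spread law satisfies
$$\mathcal K\le C\Big\{\frac{N}{\ell J}+N\Delta^{2a_*}+\sum_v\mathbb E\big[\mathbb E(D_v\mid V)^2\big]\Big\}.\tag{6}$$

After $V^0$, reveal the sites in increasing order, finishing series 1 before series 2 in the splitting case. Let $V_{<v}$ denote everything revealed before $v$. Let $d_v$ be the distance from $v$ to the nearest cut in its series, truncated at $\ell$.

We enlarge $\sigma(V_{<v})$ to a $\sigma$-algebra $\mathcal G_v$.

- In merging, add $U$ and both presamples.
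- In splitting, let $t$ be the input time of $v$. Let $\mathcal G_v$ be generated by $U$ and all input values outside $[t,t+d_v]$, including the presample.

The second choice contains $V_{<v}$. Indeed, a revealed value can come later in the input only if $v$ lies in block 1 or in an even block $b\le k$. In either case, $[t,t+d_v]$ stays within the block of $v$.

Let $g$ be the conditional density of $V_v$ given $\mathcal G_v$, and let $q$ be the target density given $V_{<v}$. Let $\tilde x$ be the observed past of $v$ in its output series, extended by a fixed sequence. Let $x$ be its true past in the input. Put
$$p^0=p_{u_v}(\cdot\mid\tilde x),\qquad p^1=p_{u_v+D_v}(\cdot\mid\tilde x),\qquad p^2=p_{u_v+D_v}(\cdot\mid x),$$
and let $\dot p^0$ be the time derivative of $p^0$. The pasts $x$ and $\tilde x$ share at least $(d_v-1)_+$ recent values. Hence
$$|\log(q/p^0)|\le\rho^\ell B,\qquad|\log(p^1/p^0)|\le|D_v|B^2,\qquad|\log(p^2/p^1)|\le\rho^{(d_v-1)_+}B.$$

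Write $\|f\|_q^2=\int f^2/q\,d\mu$. Since $\Delta$ is small, these bounds, Taylor's formula and Assumption 3.3 give
$$\|p^0-q\|_q+\|p^2-p^1\|_q\le C\rho^{d_v},\qquad\|\dot p^0\|_q\le C,\qquad\|p^1-p^0-D_v\dot p^0\|_q\le C\Delta^{a_*}.\tag{7}$$

In merging, $g=p^2$. In splitting, put $\Lambda=p^2(V_v)/g(V_v)$. By Bayes' formula, $\Lambda$ is the average over $y\sim p^2$ of the likelihood ratio of $(W_s)_{s>t+d_v}$ under the pasts $(y,x)$ and $(W_t,x)$. Lemma A.1 and Jensen's inequality give
$$\mathbb E_U|\Lambda-1|^s\le C_se^{-cd_v},\qquad\mathbb E_U\Lambda^{-s}\le C_s.$$
Also, $p^2/q\le\exp(2B+|D_v|B^2)$. By conditional Jensen's inequality and Hölder's inequality,
$$\mathbb E_U\|g-p^2\|_q^4\le\mathbb E_U\Big[(1-\Lambda)^4\Lambda^{-2}\,(p^2/q)(V_v)^2\Big]\le Ce^{-cd_v}.\tag{8}$$

The actual density of $V_v$ given $V_{<v}$ is $\bar g=\mathbb E(g\mid V_{<v})$. The functions $q$, $p^0$ and $\dot p^0$ are determined by $V_{<v}$. Thus (7) and (8) yield
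$$\|\bar g-q\|_q\le C|\mathbb E(D_v\mid V_{<v})|+C\Delta^{a_*}+\mathbb E(e^{-cd_v}\Xi_v\mid V_{<v}),\tag{9}$$
where $\Xi_v\ge0$ and $\mathbb E_U\Xi_v^4\le C$.

For the last term, let $\gamma$ range over the cuts and $z$ over the positions of the series containing $v$. Then
$$e^{-cd_v}\le e^{-c\ell}+\sum_{\gamma,z}e^{-c|v-z|}\mathbf 1\{\gamma=z\}.$$
The weights of the possible pairs $(\gamma,z)$ have a bounded sum. The Cauchy–Schwarz inequality and (5) therefore give
$$\sum_v\mathbb E\big[\mathbb E(e^{-cd_v}\Xi_v\mid V)^2\big]\le CNe^{-c\ell}+\frac CJ\sum_v\sum_{\gamma,z}e^{-c|v-z|}\mathbb P(\gamma=z)\le CNe^{-c\ell}+\frac{Ck}J.$$

By the chain rule, $\mathcal K$ is the sum of $\mathbb E\,\mathrm{KL}(\bar g\|q)$ over the sites outside $V^0$. Moreover, $\mathrm{KL}(\bar g\|q)\le\|\bar g-q\|_q^2$. Square (9) and sum, noting that conditioning on $V$ in place of $V_{<v}$ can only increase second moments. This proves (6).

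**Step 5 (Applying the inequality twice).** Return to the law of $U$ in Algorithm 1. We first use (6) to show that $V$ contains little information about the approximate cut positions.

Let $J=\lceil\sqrt\ell\rceil$. Partition $\{0,\ldots,2\ell-1\}$ into intervals with lengths between $J$ and $2J$, and let $A_b$ be the interval containing $U_b$. Given $A=(A_b)$, the law of $U$ is $J$-spread.

The law of $V^0$ given $U$ depends only on $U_1$, so $I(A;V^0)\le\log(2\ell)$. Also, $I(A;V\mid V^0)$ is at most the average of $\mathcal K$ computed conditionally on $A$. Apply (6) with the crude bound $|D_v|\le C\Delta$. Since $N\Delta^2\ge N^\kappa$, we obtain
$$I(A;V)\le C\Big(\frac N{\ell J}+N\Delta^2\Big).\tag{10}$$

Put $\tilde D_v=\mathbb E(D_v\mid A)$. Given $A$, each cut is known to within $4J$. Except with probability $O(J/\ell)$, no cut is within $5J$ of $v$. In that case $A$ determines the block of $v$, and $|D_v-\tilde D_v|\le CJ/N$. Consequently,
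$$\mathbb E(D_v-\tilde D_v)^2\le C\Delta^2J/\ell.\tag{11}$$

The variable $\tilde D_v$ depends only on $A_{S_v}$ and is bounded by $C\Delta$. Pinsker's inequality gives
$$\mathbb E\big[(\mathbb E(\tilde D_v\mid V)-\mathbb ED_v)^2\big]\le C\Delta^2I(A_{S_v};V).$$
Each $S_v$ meets $O(\ell)$ of the other sets. The sites can therefore be divided into $O(\ell)$ classes, within each of which the sets are disjoint. The $A_b$ are independent, so the informations within a class sum to at most $I(A;V)$.

Combining this with (3), (10) and (11) gives
$$\sum_v\mathbb E\big[\mathbb E(D_v\mid V)^2\big]\le C\Big(\frac1N+\ell\Delta^2+\frac{N\Delta^2}{\sqrt\ell}+N\ell\Delta^4\Big)\le C\Big(\frac N{\ell^2}+N\ell\Delta^4\Big).$$
For the last inequality, $N\Delta^2\ge1$, and $N\Delta^2/\sqrt\ell$ is the geometric mean of the two final terms.

Now apply (6) again, this time to the original $2\ell$-spread law:
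$$\mathcal K\le C\big(N\ell^{-2}+N\Delta^{2a_*}+N\ell\Delta^4\big)\le CN^{-\kappa}.\tag{12}$$
Indeed, the first two terms are of order $N^{-\kappa}$. The third is of order $N^{(5\kappa-1)/2}$, and $\kappa\le1/7$.

**Step 6 (Initial values and recursion).** By Lemma A.2, freezing the time parameter at zero during the first $5\ell$ steps of an input or target series costs at most $C\ell\Delta^2$ in $\mathrm H^2$.

After freezing, the law of $V^0$ equals its target in the merging case. In the splitting case, $V^0$ consists of two stationary segments separated by at least $\ell$ steps. By Lemma A.1, these are independent up to TV error $Ce^{-c\ell}$. In both cases, the squared Hellinger error for $V^0$ is at most $C\ell\Delta^2\le CN^{-\kappa}$.

Consider the intermediate law that draws $V^0$ from its actual distribution and the rest from $Q(\cdot\mid V^0)$. The triangle inequality and (12) give
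$$\mathrm H^2(\mathrm{law}(V),Q)\le CN^{-\kappa}.$$

For general $m$, the level that converts between lengths $2^{j+1}N$ and $2^jN$ performs $m/2^{j+1}$ independent operations. Squared Hellinger distance is subadditive over products, and Markov kernels contract it. The total error in either direction is therefore at most
$$\sum_{j\ge0}\Big\{C\,\frac m{2^{j+1}}(2^jN)^{-\kappa}\Big\}^{1/2}\le C\sqrt{mN^{-\kappa}}.$$
This completes the proof.

### B.2 Proof of Theorem 3.2

Let $\epsilon$ be the supremum in the theorem. Put
$$n=mN,\qquad\ell=\lceil AN^{(1+\kappa)/2}\rceil,\qquad\Delta=\ell/N,\qquad\eta=\min(1,\sqrt n/\ell),\qquad\epsilon'=\epsilon+\sqrt{\ell/n}.$$
Here $A=1$ if $a\le4/3$. Otherwise $A$ is a large constant chosen in Step 4. Constants $c,C$ in this proof depend only on $a$, and not on $A$, once $N$ is large.

Since $\ell=O(N^{4/7})$, we have $\sqrt{\ell/n}=o(\eta)$ uniformly in $m$. Also, $\eta$ has the order claimed in the theorem. It therefore suffices to prove $\eta\le C\epsilon'$.

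**Step 1 (Chains with a hidden key).** Let $G=\{1,\mathrm i,-1,-\mathrm i\}$. Identify $\{1,\ldots,M\}\times G$ with a subset of $\mathcal W$, and let $\mu$ be uniform on it. Call the first coordinate of a state its *tag*.

Given a key $\omega\in G^{M\times M}$, the *label* of a transition from $(j,g)$ to $(j',g')$ is $L=\omega_{jj'}g'$. For a curve $\lambda:[0,1]\to\mathbb C$, give this transition the density
$$1+2\operatorname{Re}\big(\overline{\lambda(u)}L\big).$$
The tags are then iid uniform. The labels are independent of one another and of the tags, and a label generated at time $u$ has mean $\lambda(u)$.

We use three curves:
$$\lambda(u)=\lambda_0,\qquad\lambda(u)=\lambda_0\Delta^ae^{\mathrm iu/\Delta}\ \ (a\le4/3),\qquad\lambda(u)=\lambda_0u\ \ (a>4/3).$$
For a small constant $\lambda_0=\lambda_0(a)>0$, these mechanisms belong to $\mathcal P$ with $B\equiv1$, for every key.

Draw the key uniformly. Take $M$ so large that a repeated tag has probability at most $1/n$, both in the target and among the input tags $j_0,\ldots,j_{n'}$. Condition on the input tags being distinct, which changes probabilities by at most $1/n$.

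The second coordinates $g_t=L_t\overline{\omega_{j_{t-1}j_t}}$ are now iid uniform and independent of the labels. Let $\mathcal G$ be generated by $j_0$, the input and the output of $\mathsf K$. The joint law of these variables does not depend on $\lambda$. Given $\mathcal G$, the input labels keep their independent laws, and the unused key entries are independent and uniform.

Call the output *valid* if its states lie in our finite set and have distinct tags. For a valid output, consider the transition $v$ ending at position $r\ge2$ of one series.

- If its tags are $(j_{t-1},j_t)$ for some $t=t_v$, its label is $s_vL_t$ for a $\mathcal G$-measurable $s_v\in G$.
- Otherwise its label is uniform, and we put $s_v=0$.

Given $\mathcal G$, the output labels $L_v$ are thus independent, with means $s_v\lambda(t_v/n')$. Under the target, they are independent with means $\lambda(r/N)$.

Call $v$ a *defect* if $s_v\ne1$. Let $F$ count the defects, with $F=\infty$ for invalid outputs. Along consecutive nondefects, $t_v$ increases by one at each step, because the input tags are distinct.

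In each output series, mark $\lfloor(N-1)/(4\ell)\rfloor$ disjoint stretches of $4\ell$ consecutive transitions. There are $S\asymp n/\ell$ stretches in total. On the event $\mathcal C=\{F\le S/2\}$, at least half of them contain no defect. The law of $F$ is the same for all three curves.

We will repeatedly use the following test. Take $q\ge S$ functions $\zeta_j$ of disjoint sets of output labels, with $|\zeta_j|\le2$ and target mean zero. Evaluate $\psi(q^{-1/2}\sum_j\zeta_j)$, assigning the value one to invalid outputs. Let
$$d=q^{-1/2}\sum_j\mathbb E(\zeta_j\mid\mathcal G),$$
with $d=\infty$ for invalid outputs. The TV bound holds for every key, so the test may use the key. Averaging over keys and applying Lemma A.3 to the output and to the target gives
$$\mathbb E\,h(d)\le C\epsilon',\qquad h(d)=\begin{cases}\psi(1/3)\min(d,1),&d\ge0,\\-\min(|d|,1),&d<0.\end{cases}\tag{13}$$

**Step 2 (Many defects are detectable).** Take the constant curve and $\zeta_v=\lambda_0-\operatorname{Re}L_v$. Its conditional mean is zero at a nondefect and at least $\lambda_0$ at a defect. By (13),
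$$\mathbb E\min(1,F/\sqrt n)\le C\epsilon',\qquad\text{and hence}\qquad\eta\,\mathbb P(\mathcal C^c)\le C\epsilon'.\tag{14}$$
It remains to show that $\eta\,\mathbb P(\mathcal C)\le C\epsilon'$.

**Step 3 (Few defects, $a\le4/3$).** Take the oscillating curve and
$$\zeta_v=\lambda_0\Delta^a-\operatorname{Re}(e^{-\mathrm ir/\ell}L_v).$$
The target mean is zero, while
$$\mathbb E(\zeta_v\mid\mathcal G)=\lambda_0\Delta^a\Big\{1-\operatorname{Re}\big(s_ve^{\mathrm i(Nt_v/n'-r)/\ell}\big)\Big\}\ge0.$$
On a stretch without defects, the phases form an arithmetic progression of $4\ell$ terms. Since $n'\ge2N$, its step has absolute value between $1/(2\ell)$ and $1/\ell$. The expressions in braces therefore sum to at least $c\ell$, whatever the initial phase.

Thus $d\ge0$ always. On $\mathcal C$, we have $d\ge c\sqrt n\Delta^a\ge c\sqrt n/\ell$. Inequality (13) gives $\eta\,\mathbb P(\mathcal C)\le C\epsilon'$.

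**Step 4 (Few defects, $a>4/3$).** Take the linear curve. Put $z_v=\operatorname{Re}L_v-\lambda_0r/N$ and $\delta_v=\mathbb E(z_v\mid\mathcal G)$. For each half $H$ of a stretch, define
$$Y_H=\psi\Big(\ell^{-1/2}\sum_{v\in H,\ r\text{ even}}z_v\Big)\ \psi\Big(\ell^{-1/2}\sum_{v\in H,\ r\text{ odd}}z_v\Big).$$
Let $d_H'$ and $d_H''$ be the two normalized sums with $\delta_v$ in place of $z_v$. By Lemma A.3,
$$\mathbb E(Y_H\mid\mathcal G)\ge\psi(d_H'/\sigma')\,\psi(d_H''/\sigma'')-C\ell^{-1/2}\tag{15}$$
for some $\sigma',\sigma''\in[1,3]$. The target mean of $Y_H$ is $O(1/\ell)$.

Neighboring values of $\delta_v$ differ by at most $\lambda_0/N$ unless one of the two transitions is a defect. If $H$ contains $F_H$ defects, it follows that
$$|d_H'-d_H''|\le C(F_H+1)/\sqrt\ell.$$
The product in (15) is negative only when $d_H'$ and $d_H''$ have opposite signs. Hence
$$\mathbb E(Y_H\mid\mathcal G)\ge-C(F_H+1)/\sqrt\ell.$$

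On a stretch without defects, $\delta_v$ is an arithmetic progression whose step has absolute value at least $\lambda_0/(2N)$. One of its halves therefore has $|d_H'|\ge\lambda_0\ell^{3/2}/(2N)$. On that half, $|d_H'-d_H''|\le\lambda_0\sqrt\ell/N$, so $d_H''$ has the same sign and a comparable size. Since $\ell^3/N^2\le1$ for large $N$ and $\ell\ge AN^{4/7}$, the product in (15) is at least
$$c\,\ell^3/N^2\ge cA^{7/2}\ell^{-1/2}.$$

Apply (13) to the $2S$ variables $Y_H$, each centered at its target mean. For valid outputs,
$$d\ge\big(cA^{7/2}\mathbf 1_{\mathcal C}-C\big)\frac{\sqrt n}\ell-C\frac F{\sqrt n}.$$
On $\mathcal C$ we have $F\le Cn/\ell$, so a sufficiently large $A$ ensures $d\ge\sqrt n/\ell$. On $\mathcal C^c$ we have $F\ge cn/\ell$, so $h(d)\ge-C\min(1,F/\sqrt n)$. Inequalities (13) and (14) now give $\eta\,\mathbb P(\mathcal C)\le C\epsilon'$.

Adding the bound for $\mathcal C^c$ in (14) proves $\eta\le C\epsilon'$ in both cases, which completes the proof.

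### B.3 Proof of Corollary 4.2

By Theorem 3.1, we may replace the dealt series by independent realizations, in both the hypotheses and the conclusion. Condition on the training series. The variables $R_i$, $i>m/2$, are then iid.

Compare the law of $W_r$ under $P_{p,N}$ with that of $W_{mr}$ under $P_{p,n}$. During the preceding $h=\lceil C\log N\rceil$ steps, including presample steps if necessary, their time parameters differ by at most $h/N$. Lemmas A.1 and A.2 bound their TV distance by
$$Ce^{-ch}+Ch^{3/2}/N\le C(\log N)^{3/2}/N.$$

Under (1), the mean of $\hat\varepsilon_r\hat\xi_r$ at time $mr$ is the mean of the product of their conditional means given $Z_{mr}$. The Cauchy–Schwarz inequality yields
$$\sqrt m\,|\mathbb ER_i|\le\sqrt n\,\mathcal E_X\mathcal E_Y+C\sqrt{m/N}\,(\log N)^{3/2}.$$
The right side tends to zero in probability, uniformly over $\mathcal P_{0,n}$.

Finally, reveal the presample and then the observations of a test series one at a time. By Lemma A.1, the Doob martingale of $\sqrt NR_i$ has increments bounded by $C\sum_{d\ge0}e^{-cd}$. Azuma's inequality gives $\mathbb E|R_i-\mathbb ER_i|^4\le C$.

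On $\{\sigma\ge\sigma_0\}$, the Berry–Esseen theorem applies uniformly to the numerator of $T$. Chebyshev's inequality shows that $\sum_{i>m/2}R_i^2/(m\sigma^2/2)\to1$ in probability, uniformly over $\mathcal P_{0,n}$. The conclusion follows.
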